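# Alternative Theorems for Z-Matrix Systems on Regular Cones and the Role of Pathwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeyakumar, Lee and Li proved Gordan-type alternatives for two quadratic forms on a regular cone, and for any number of Z-matrix forms on the whole space. We ask what holds for Z-matrix forms on a regular cone. We prove that if a finite system of strict homogeneous inequalities, given by symmetric Z-matrices of bandwidth at most $b\ge1$, has no solution on a regular cone of codimension $k$, then some convex combination of the matrices has at most $kb$ negative eigenvalues. The bound depends on neither the dimension nor the number of inequalities, and it is attained for all $k$ and $b$. For tridiagonal Z-matrices it gives an exact alternative in every codimension and, under a Slater-type condition, a Courant–Fischer theorem with quadratic constraints. For general sparsity graphs and fixed $k\ge1$, a class of graphs admits a uniform bound if and only if it has bounded pathwidth. When the $k$ linear equations are replaced by continuous odd equations, we determine the best bound within a factor of two for every graph.

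## 1 Introduction

A theorem of the alternative explains the unsolvability of a system of inequalities through a single combination of them. For nonconvex quadratic systems, such theorems usually need either very few inequalities or a special sign structure. Optimization problems also contain linear equations, so it matters whether these theorems survive restriction to a subspace.

Jeyakumar, Lee and Li [12] treat both kinds of hypothesis. Their alternatives for two forms, and for three forms under definiteness and dimension assumptions, hold on *regular cones*, that is, cones $K$ such that $K\cup(-K)$ is a subspace. Haeser [9] and Song and Xia [19] give further results for forms spanning a space of small dimension. The alternative for arbitrarily many Z-matrices [12, Theorem 5.2], which is related to the exact relaxations of Kim and Kojima [13], is stated only on $\mathbb R^n$. It has been extended to infinite systems and certain other domains [17], and the exact relaxations to other sign patterns and sparse structures [14, 18]. It cannot be extended to all regular cones, since it fails for three diagonal matrices on a hyperplane (Example 3.1).

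When no semidefinite combination exists, one looks for a combination with few negative eigenvalues, as Chen and Yuan [4] and Peng and Yuan [15] did for three functions. Agrachev and Lerario [1] developed the general relation between such eigenvalue counts and the topology of the solution set. For general forms, the count that must be allowed is unbounded as the system grows. This leads to our question. *If a Z-matrix system has no solution on a regular cone of codimension $k$, how few negative eigenvalues can be guaranteed, regardless of the size of the system?* We have not found this question in the literature. The answer depends on the sparsity graph $G$ and has three parts.

(i) Some combination has at most $k\,w(G)$ negative eigenvalues, where the layout width $w(G)$ is at most $\operatorname{pw}(G)+1$ and at most any bound $b\ge1$ on the bandwidth. Here $\operatorname{pw}$ denotes pathwidth. For tridiagonal matrices this is an exact alternative.

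(ii) The bound $kb$ is attained for every $k$ and $b$. The exact alternative holds for all Z-matrix systems on $G$ and all $k$ if and only if $G$ is a disjoint union of paths.

(iii) Pathwidth cannot be avoided. For one continuous odd equation, the best bound lies between $(\operatorname{pw}(G)+1)/2$ and $\operatorname{pw}(G)+1$, and there is a similar estimate for $k$ equations. For one linear equation, it is at least $\sqrt{\operatorname{pw}(G)/162}$, and it is of order $\operatorname{pw}(G)+1$ when the treewidth is bounded. We do not know whether the latter order holds for all graphs. On the $N\times N$ grid with $1\le k\le N^2$ equations of either kind, the best bound has order $N\sqrt k$.

Section 2 collects definitions and quoted results. Section 3 proves (i), with consequences for non-homogeneous systems and optimization. Sections 4 and 5 prove (ii) and (iii).

## 2 Preliminaries on Z-Matrices and Graphs

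Let $G=(V,E)$ be a simple graph on $V=\{1,\dots,n\}$, with treewidth $\operatorname{tw}(G)$ and pathwidth $\operatorname{pw}(G)$. Let $\mathcal Z(G)$ be the set of real symmetric matrices $A=(a_{uv})$ with $a_{uv}\le0$ for $uv\in E$ and $a_{uv}=0$ for all other $u\ne v$. The diagonal is unrestricted. A matrix has bandwidth at most $b$ if $a_{uv}=0$ for $|u-v|>b$. We write $n_-(A)$ for the number of negative eigenvalues and $\operatorname{eig}_j(A)$ for the $j$th smallest eigenvalue, counting multiplicities. The entrywise product of vectors is $c\circ r$.

A *Z-system on $G$* is a finite nonempty family $\mathcal A=(A_1,\dots,A_m)$ in $\mathcal Z(G)$. For $\lambda$ in the unit simplex $\Delta_m$, put $A_\lambda=\sum_i\lambda_iA_i$, and define
$$\Omega(\mathcal A)=\{x\in\mathbb R^n: x^TA_ix<0,\ i=1,\dots,m\},\qquad \nu(\mathcal A)=\min_{\lambda\in\Delta_m}n_-(A_\lambda).$$

The codimension of a regular cone $K$ is that of $K\cup(-K)$. By symmetry, $\Omega(\mathcal A)$ meets $K$ if and only if it meets this subspace. We call a set $X=-X$ *$k$-essential* if every continuous odd map $X\to\mathbb R^k$ has a zero. Such a set meets every regular cone of codimension at most $k$. If there is a continuous odd map from a $k$-essential set into $X$, then $X$ is $k$-essential. By the Borsuk–Ulam theorem, the unit sphere of a space of dimension greater than $k$ is $k$-essential.

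**Definition 2.1.** *Let $\tau_k(G)$ be the largest $\nu(\mathcal A)$ among Z-systems on $G$ for which $\Omega(\mathcal A)$ misses some regular cone of codimension at most $k$. Let $\tau_k^*(G)$ be the largest $\nu(\mathcal A)$ among those for which $\Omega(\mathcal A)$ is not $k$-essential.*

These are the best bounds in our question for $k$ linear equations and for $k$ odd equations. Clearly $\tau_k\le\tau_k^*$ and $\tau_k\le\tau_{k+1}$. The matrix $-e_1e_1^T$ shows that $\tau_1\ge1$.

**Definition 2.2.** *A **layout** of $G$ assigns a nonempty compact interval $P_v\subset\mathbb R$ to each vertex. For $uv\in E$, the **gap** $P_{uv}$ is the open interval between $P_u$ and $P_v$, and is empty if they meet. The width of the layout is*
$$\max_{t\in\mathbb R}\big(|\{v:t\in P_v\}|+|\{uv\in E:t\in P_{uv}\}|\big).$$
*The least width of a layout is denoted by $w(G)$.*

Gaps model the sliding move of mixed graph searching [3]. An optimal path decomposition gives a layout with no gaps and width $\operatorname{pw}(G)+1$: let $P_v$ run from the index of the first bag containing $v$ to that of the last.

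If all edges satisfy $|u-v|\le b$, where $b\ge1$, take $P_v=[v,v+b-1]$. The only possible nonempty gaps are $(v+b-1,v+b)$, and each $t$ lies in $[v,v+b)$ for at most $b$ vertices. Hence
$$w(G)\le\operatorname{pw}(G)+1,\qquad w(G)\le b. \tag{2.1}$$

We use four known results.

**Lemma 2.1. (Z-Matrix Alternative** [12, Theorem 5.2]**)** *For a Z-system $\mathcal A$, the set $\Omega(\mathcal A)$ is nonempty if and only if $\nu(\mathcal A)\ge1$.*

The Colin de Verdière number $\mu(G)$ is the largest corank of a matrix $M\in\mathcal Z(G)$ that has negative entries on all edges, has $n_-(M)=1$, and has the strong Arnold property. This property says that no nonzero symmetric $X$ with $MX=0$ vanishes on the diagonal and on all edges.

**Lemma 2.2.** ([6, 11]) *The complete graph on $b+1$ vertices has $\mu=b$. Moreover, $\mu(G)\le1$ if and only if $G$ is a disjoint union of paths.*

For $X\subseteq V$, let $\partial X$ be the set of vertices of $X$ with a neighbour outside $X$.

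**Lemma 2.3. (Blockage Theorem** [2]**)** *If $\operatorname{pw}(G)\ge q\ge0$, there is a family $\mathcal B$ of sets $X\subseteq V$ with $|\partial X|\le q$ such that:*

(a) *if $Y\subseteq X\in\mathcal B$ and $|\partial Y|\le q$, then $Y\in\mathcal B$;*

(b) *if $X_1\cup X_2=V$, $\partial X_1\subseteq X_2$ and $|X_1\cap X_2|\le q$, then exactly one of $X_1,X_2$ belongs to $\mathcal B$.*

**Lemma 2.4.** ([7, Theorem 1.1]) *For every integer $h\ge0$, either $\operatorname{pw}(G)\le(\operatorname{tw}(G)+1)h+1$ or $G$ contains a subdivision of the complete binary tree of height $h+1$.*

## 3 Z-Systems on Regular Cones

In this section we prove the upper bound and derive an alternative theorem and a duality theorem from it.

### 3.1 Homogeneous Systems

We first show that a combination that is nonnegative on the cone need not exist.

**Example 3.1.** Let $K=\{x\in\mathbb R^3:x_1+x_2+x_3=0\}$ and $f_v(x)=2x_v^2-\|x\|^2$ for $v=1,2,3$. On $K$, the largest $|x_v|$ is the sum of the other two absolute values, so $f_v(x)\ge0$ for that $v$. Thus the strict system has no solution in $K$. Each $f_v$ has trace $-2/3$ on $K$, so no convex combination is nonnegative there. However, $(f_1+f_2)/2=-x_3^2$ has just one negative eigenvalue on $\mathbb R^3$.

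To satisfy linear equations we need solutions that change sign. For $c\in\mathbb R^n$, put
$$d(c)=|\{v:c_v=0\}|+|\{uv\in E:c_uc_v<0\}|,\qquad \Gamma_q=\{c:d(c)\le q\}.$$
The next lemma shows that each prescribed zero or sign change costs at most one negative eigenvalue. Its last step uses the square-root averaging of [12, 13].

**Lemma 3.1.** *If $\mathcal A$ is a Z-system on $G$ with $\nu(\mathcal A)>q$, then there is a continuous odd map $\Gamma_q\to\Omega(\mathcal A)$.*

*Proof.* For $A\in\mathcal Z(G)$ and $c\in\mathbb R^n$, define a symmetric matrix $A^c$ by
$$r^TA^cr=(c\circ r)^TA(c\circ r)+\sum_{uv\in E}a_{uv}\min\{c_uc_v,0\}\,(r_u-r_v)^2. \tag{3.1}$$
Every term of the sum is nonnegative. The off-diagonal entries of $A^c$ are $a_{uv}\max\{c_uc_v,0\}$, so $A^c\in\mathcal Z(G)$. The matrix $A^c$ is linear in $A$, and continuous and even in $c$.

Fix $c\in\Gamma_q$. The subspace
$$L_c=\{c\circ r:\ r_u=r_v\text{ whenever }uv\in E,\ c_uc_v<0\}$$
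has codimension at most $d(c)\le q$. Each $A_\lambda$ is negative definite on a subspace of dimension $q+1$, which meets $L_c$ in a nonzero vector $c\circ r$, with $r$ as in the definition of $L_c$. The sum in (3.1) vanishes for this $r$, so $r^T(A_\lambda)^cr<0$. Thus no convex combination of $A_1^c,\dots,A_m^c$ is positive semidefinite. By Lemma 2.1, some $r$ satisfies $r^TA_i^cr<0$ for all $i$.

Consequently the sets
$$O_r=\{c\in\Gamma_q:r^TA_i^cr<0\text{ for all }i\},\qquad r\in\mathbb R^n,$$
cover $\Gamma_q$. They are relatively open and symmetric. Choose a locally finite partition of unity $(\rho_j)$ with $\rho_j$ supported in some $O_{r^j}$. Replacing $\rho_j(c)$ by $(\rho_j(c)+\rho_j(-c))/2$, we may assume that each $\rho_j$ is even. Define a continuous even map by
$$r(c)_v=\Big(\sum_j\rho_j(c)(r^j_v)^2\Big)^{1/2}.$$
The Cauchy–Schwarz inequality gives $r(c)_ur(c)_v\ge\sum_j\rho_j(c)r^j_ur^j_v$, with equality for $u=v$. Since $A_i^c$ is a Z-matrix, the vector $x(c)=c\circ r(c)$ satisfies
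$$x(c)^TA_ix(c)\le r(c)^TA_i^c\,r(c)\le\sum_j\rho_j(c)\,(r^j)^TA_i^cr^j<0.$$
The map $c\mapsto x(c)$ is continuous and odd. □

We now choose the signs by using the roots of polynomials. This device is familiar from the Hobby–Rice theorem [10] and from geometric sweepouts [8].

**Theorem 3.1. (Z-Systems on Regular Cones)** *Let $\mathcal A$ be a Z-system on $G$ and let $k\ge0$. If $\nu(\mathcal A)>k\,w(G)$, then $\Omega(\mathcal A)$ is $k$-essential. Hence*
$$\tau_k(G)\le\tau_k^*(G)\le k\,w(G).$$
*In particular, if Z-matrices $A_1,\dots,A_m$ have bandwidth at most $b\ge1$ and their strict system has no solution in some regular cone of codimension $k$, then $n_-(A_\lambda)\le kb$ for some $\lambda\in\Delta_m$.*

*Proof.* Take a layout of width $w=w(G)$. For a nonzero real polynomial $p$ of degree at most $k$, put
$$c_v(p)=\max\Big\{\min_{P_v}p,\,0\Big\}+\min\Big\{\max_{P_v}p,\,0\Big\}. \tag{3.2}$$
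This is the point of the interval $p(P_v)$ nearest to zero. It is continuous and odd in $p$.

If $c_v(p)=0$, then $p$ has a root in $P_v$. If $uv\in E$ and $c_u(p)c_v(p)<0$, then $p$ is positive on one of $P_u,P_v$ and negative on the other, so it has a root in $P_{uv}$. There are at most $k$ roots, and each lies in at most $w$ intervals and gaps. Therefore $d(c(p))\le kw$.

Composing (3.2) with the map of Lemma 3.1 gives a continuous odd map from the unit sphere of a $(k+1)$-dimensional space into $\Omega(\mathcal A)$. So $\Omega(\mathcal A)$ is $k$-essential. The last assertion follows from (2.1). □

**Corollary 3.1. (Tridiagonal Alternative)** *Let $A_1,\dots,A_m$ be symmetric tridiagonal Z-matrices and let $0\le k\le n$. Exactly one of the following holds.*

(i) *Every regular cone of codimension $k$ contains an $x$ with $x^TA_ix<0$ for all $i$.*

(ii) *There is $\lambda\in\Delta_m$ with $n_-(A_\lambda)\le k$.*

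*Proof.* If (ii) fails, Theorem 3.1 with $b=1$ gives (i). If (ii) holds, then $A_\lambda$ is positive semidefinite on a subspace of codimension $k$, and that subspace contains no solution. □

Bandedness without the sign condition gives no bound, even for $k=0$.

**Example 3.2.** The forms $x_1^2-x_2^2$ and $-x_1^2\pm x_1x_2$ have no common negative vector and no positive semidefinite convex combination [12, Example 4.1]. Take all block diagonal matrices with $s$ blocks chosen from these three. They are tridiagonal and have no common negative vector, while every convex combination has at least $s$ negative eigenvalues.

### 3.2 Non-Homogeneous Systems

For $f_i(x)=\frac12x^TA_ix+g_i^Tx+\gamma_i$, put
$$H_i=\begin{pmatrix}A_i&g_i\\ g_i^T&2\gamma_i\end{pmatrix}.$$

**Corollary 3.2.** *Suppose that $H_1,\dots,H_m\in\mathcal Z(G')$ for a graph $G'$ on $n+1$ vertices. If the system $f_i(x)<0$, $i=1,\dots,m$, has no solution in some affine subspace of codimension $k$, then $n_-(H_\lambda)\le k\,w(G')$ for some $\lambda\in\Delta_m$.*

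*Proof.* Write the affine subspace as $\{x:Bx=\beta\}$ with $B$ of rank $k$. The subspace $S=\{(x,t):Bx=t\beta\}$ has codimension $k$, and its points with $t\ne0$ are dense in it. If the open set $\Omega(H_1,\dots,H_m)$ met $S$, it would contain such a point, and $x/t$ would solve the given system. Now apply Theorem 3.1. □

### 3.3 A Courant–Fischer Theorem with Quadratic Constraints

For a regular cone $K$, consider the problem
$$(P_K)\qquad \operatorname{val}(K)=\min\{x^TA_0x:\ x^TA_ix\le0\ (i=1,\dots,m),\ \|x\|=1,\ x\in K\},$$
and define
$$\delta_j=\sup_{\lambda\in\mathbb R^m_+}\operatorname{eig}_j\Big(A_0+\sum_{i=1}^m\lambda_iA_i\Big).$$

**Corollary 3.3.** *Let $A_0,\dots,A_m\in\mathcal Z(G)$ and $w=w(G)$. Suppose that $\nu(A_1,\dots,A_m)>kw$. Then $(P_K)$ is strictly feasible for every $K$ of codimension $k$, and*
$$\delta_{k+1}\le\sup_{\operatorname{codim}K=k}\operatorname{val}(K)\le\delta_{kw+1}.$$
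*For tridiagonal Z-matrices, the hypothesis with $w=1$ is equivalent to strict feasibility of all these problems, and under it the supremum equals $\delta_{k+1}$.*

*Proof.* Strict feasibility follows from Theorem 3.1. Given $\lambda\ge0$, put $L=A_0+\sum_i\lambda_iA_i$, and let $K$ be spanned by orthonormal eigenvectors for the $n-k$ largest eigenvalues of $L$. Each feasible $x$ satisfies $x^TA_0x\ge x^TLx\ge\operatorname{eig}_{k+1}(L)$. This proves the first inequality.

Now fix $K$ and put $\gamma=\operatorname{val}(K)$. The Z-system $(A_0-\gamma I,A_1,\dots,A_m)$ has no solution in $K$. By Theorem 3.1, some convex combination of it has at most $kw$ negative eigenvalues. By hypothesis, the coefficient of $A_0-\gamma I$ is positive. Dividing by this coefficient gives $\delta_{kw+1}\ge\gamma$. The final assertion follows from Corollary 3.1. □

Dual descriptions of Lusternik–Schnirelmann levels through the Morse index have a precedent in Coffman's work [5] on nonlinear boundary value problems.

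## 4 Systems Attaining the Bound

Here we show that the constant $kb$ is optimal and identify the graphs for which Corollary 3.1 holds.

**Theorem 4.1.** *For every graph $G$, one has $\tau_1(G)\ge\mu(G)$.*

*Proof.* We may assume that $\mu=\mu(G)\ge1$. Let $M$ attain $\mu$, put $L=\ker M$, and let $z$ be a unit eigenvector for the negative eigenvalue $-\alpha$.

Every quadratic form on $L$ is the restriction of a symmetric matrix supported on the diagonal and the edges. Indeed, otherwise a nonzero symmetric matrix with range in $L$ would be orthogonal to all such matrices, contrary to the strong Arnold property.

Choose unit vectors $\xi_1,\dots,\xi_m\in L$ such that each unit $y\in L$ has $(\xi_i^Ty)^2>2/3$ for some $i$. Choose $B_i$, supported on the diagonal and the edges, with
$$y^TB_iy=\tfrac32(\xi_i^Ty)^2-\|y\|^2\qquad(y\in L).$$
Put $\beta=\max_i\|B_i\|$ and $A_i=M+\varepsilon B_i$. For small $\varepsilon>0$ these matrices form a Z-system $\mathcal A$ on $G$.

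On $L$, each $B_\lambda$ has the form $\frac32X-I$ with $X\succeq0$ and $\operatorname{tr}X=1$. At most one eigenvalue of $X$ exceeds $1/2$. Hence $y^TB_\lambda y\le-\|y\|^2/4$ on a subspace $L_\lambda\subset L$ of dimension $\mu-1$. For $y\in L_\lambda$,
$$(tz+y)^TA_\lambda(tz+y)\le-\alpha t^2+\varepsilon\big(\beta t^2+2\beta|t|\,\|y\|-\tfrac14\|y\|^2\big).$$
For small $\varepsilon$, independent of $\lambda$, this is negative unless $(t,y)=0$. Thus $\nu(\mathcal A)\ge\mu$.

Suppose that, along a sequence $\varepsilon\to0$, the system has unit solutions $x_\varepsilon\in z^\perp$. Since $M$ is positive semidefinite on $z^\perp$, we obtain $x_\varepsilon^TB_ix_\varepsilon<0$ for all $i$ and $0\le x_\varepsilon^TMx_\varepsilon\le\varepsilon\beta$. A limit point is then a unit vector $y\in L$ with $y^TB_iy\le0$ for all $i$. This contradicts the choice of the $\xi_i$. So $\Omega(\mathcal A)$ misses $z^\perp$ for small $\varepsilon$. □

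**Lemma 4.1.** *If $G_1,\dots,G_k$ are vertex-disjoint subgraphs of $G$, then $\tau_k(G)\ge\sum_j\tau_1(G_j)$.*

*Proof.* For each $j$, choose a system attaining $\tau_1(G_j)$ and a subspace $S_j$ of codimension at most one that contains no solution. Form all block diagonal matrices with one block from each system and zeros on the remaining vertices. Every convex combination has at least $\sum_j\tau_1(G_j)$ negative eigenvalues.

The vectors whose $j$th block lies in $S_j$ for all $j$ form a subspace of codimension at most $k$. For any such vector, we can choose in each block a form that is nonnegative on it. So this subspace contains no solution. □

**Corollary 4.1.** (i) *For all $k,b\ge1$, the disjoint union $G$ of $k$ complete graphs on $b+1$ vertices has bandwidth $b$ and $\tau_k(G)=kb$.*

(ii) *The alternative of Corollary 3.1 holds for all Z-systems on $G$ and all $k$ if and only if $G$ is a disjoint union of paths. For every other graph it fails at $k=1$.*

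*Proof.* For (i), number each component consecutively and combine Theorems 3.1 and 4.1 with Lemmas 2.2 and 4.1. For (ii), a disjoint union of paths can be numbered so that its matrices are tridiagonal. Any other graph has $\mu(G)\ge2$. The system constructed in Theorem 4.1 then violates both statements of the alternative for $k=1$. □

## 5 Systems with a Prescribed Graph

Since $\mu$ is bounded on planar graphs [6], Theorem 4.1 leaves open whether $\tau_1$ is bounded on trees or grids. We show that it is not, using one explicit family of systems. Define
$$\Sigma_q=\{c\in\mathbb R^n:\ c\text{ has at most }q\text{ zero entries, and }c_uc_v\ge0\text{ for all }uv\in E\}.$$
The zeros of such a vector separate its positive vertices from its negative ones, and $\Sigma_q\subseteq\Gamma_q$.

**Lemma 5.1.** *For each integer $0\le q<n$ there is a Z-system $\mathcal T_q$ on $G$ with the following properties.*

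(a) *$\nu(\mathcal T_q)\ge q+1$.*

(b) *There is a continuous odd map $\Omega(\mathcal T_q)\to\Sigma_{2q}$.*

(c) *Suppose that $W\subseteq V$ and that some $x\in\Omega(\mathcal T_q)$ satisfies $\sum_{v\in W}x_v=0$. Then there are $\sigma\in\{\pm1\}^V$ and $Z\subseteq V$ such that $|Z|\le2q$, $\sigma$ is constant on each component of $G-Z$, and $|\sum_{v\in W}\sigma_v|\le q$.*

*Proof.* Put $R=n-q-\frac14$, and choose $\theta\in(\frac12,1)$ with $(q+\frac14)/(1-\theta)<2q+1$. Choose a finite set $\Phi\subset[0,\pi/2]$ such that each $\varphi\in[0,\pi/2]$ has $\cos^2(\alpha-\varphi)\ge1/(2\theta)$ for some $\alpha\in\Phi$. Let $\mathcal T_q$ consist of the matrices $R\,\xi\xi^T-I$, where $\xi$ runs through the unit vectors
$$e_v\quad(v\in V),\qquad (\cos\alpha)e_u-(\sin\alpha)e_v\quad(uv\in E,\ \alpha\in\Phi).$$
These matrices lie in $\mathcal Z(G)$. A convex combination has the form $X-I$ with $X\succeq0$ and $\operatorname{tr}X=R$. It has at most $\lfloor R\rfloor=n-q-1$ nonnegative eigenvalues, which proves (a).

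Let $x\in\Omega(\mathcal T_q)$, scaled by a positive factor so that $\|x\|^2=R$. Then $(\xi^Tx)^2<1$ for each listed $\xi$. In particular,
$$x_v^2<1\quad(v\in V),\qquad \sum_v(1-x_v^2)=q+\tfrac14. \tag{5.1}$$
If $uv\in E$ and $x_ux_v<0$, write $(|x_u|,|x_v|)=\rho(\cos\varphi,\sin\varphi)$. Then $\rho^2\cos^2(\alpha-\varphi)<1$ for all $\alpha\in\Phi$, so $x_u^2+x_v^2<2\theta$. Every such edge therefore meets $Z=\{v:x_v^2\le\theta\}$. By (5.1) and the choice of $\theta$, we have $|Z|\le2q$. Thus $c_v=x_v\max\{x_v^2-\theta,0\}$ defines the map in (b).

For (c), put $\sigma_v=1$ if $x_v\ge0$ and $\sigma_v=-1$ otherwise. This is constant on the components of $G-Z$. By (5.1), $\sum_v|\sigma_v-x_v|\le q+\frac14$. Hence the integer $\sum_{v\in W}\sigma_v$ has absolute value at most $q$. □

### 5.1 Odd Equations

For $k\ge1$, let $s_k(G)$ be the least $q$ for which $\Sigma_q$ is $k$-essential. This number is defined by the vertex separations of $G$ and involves no matrices. Since $c_1$ does not vanish on $\Sigma_0$ and $0\in\Sigma_n$, we have $1\le s_k(G)\le n$.

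**Theorem 5.1.** *For every graph $G$ and every $k\ge1$,*
$$\lceil s_k(G)/2\rceil\le\tau_k^*(G)\le s_k(G).$$
*Moreover, $s_1(G)=\operatorname{pw}(G)+1$.*

*Proof.* Put $s=s_k(G)$. If $\nu(\mathcal A)>s$, Lemma 3.1 gives a continuous odd map from the $k$-essential set $\Sigma_s$ into $\Omega(\mathcal A)$. This proves the upper bound.

For the lower bound take $q=\lceil s/2\rceil-1$. As $2q<s$, the set $\Sigma_{2q}$ is not $k$-essential. By Lemma 5.1(b), neither is $\Omega(\mathcal T_q)$. Lemma 5.1(a) gives $\tau_k^*(G)\ge q+1$.

Now put $q=\operatorname{pw}(G)$. For a layout of width $q+1$ without gaps, the map (3.2) with $k=1$ takes values in $\Sigma_{q+1}$. Hence $s_1(G)\le q+1$.

For the reverse inequality, take $\mathcal B$ from Lemma 2.3. For $c\in\Sigma_q$, let $X_\pm(c)=\{v:\pm c_v\ge0\}$. The intersection of these sets is the zero set of $c$, which contains both $\partial X_\pm(c)$. Thus exactly one of them belongs to $\mathcal B$. Put $\eta(c)=1$ if it is $X_-(c)$ and $\eta(c)=-1$ otherwise. The function $\eta$ is odd. For $c'\in\Sigma_q$ near $c$ we have $X_\pm(c')\subseteq X_\pm(c)$, so Lemma 2.3(a) gives $\eta(c')=\eta(c)$. Therefore $\eta$ is continuous, and no $\Sigma_j$ with $j\le q$ is 1-essential. □

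### 5.2 Linear Equations

The function $\eta$ above need not be the sign of a linear function, so hyperplanes require another argument. We use the following form of the familiar fact that ternary trees are hard to bisect exactly.

**Lemma 5.2.** *If $a$ is an odd integer and $h,h_1,\dots,h_\ell$ are integers, then, for every choice of signs,*
$$\Big|a3^h+2\sum_{j=1}^{\ell}\pm3^{h_j}\Big|\ge3^{h-\ell}.$$

*Proof.* We use induction on $\ell$, the case $\ell=0$ being clear. Order the exponents so that $h_1\ge\dots\ge h_\ell$. If $h_j\ge h-j$ for some $j$, then $a3^h$ together with the first $j$ terms is an odd multiple of $3^{h-j}$, and induction applies to the remaining $\ell-j$ terms. Otherwise the terms after $a3^h$ have total absolute value at most $2\sum_{j\ge1}3^{h-j-1}=3^{h-1}$. The expression is then at least $2\cdot3^{h-1}$. □

**Theorem 5.2. (Necessity of Bounded Pathwidth)** *For every graph $G$,*
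$$\operatorname{tw}(G)\le7\tau_1(G)+1,\qquad \operatorname{pw}(G)\le18\,\tau_1(G)\,(\operatorname{tw}(G)+1)\le162\,\tau_1(G)^2.$$
*Consequently, for each fixed $k\ge1$, the number $\tau_k$ is bounded on a class of graphs if and only if that class has bounded pathwidth.*

*Proof.* The case $n=1$ is trivial. Let $n\ge2$ and $q=\tau_1(G)\ge1$. A system with $\nu=n$ is solved by every nonzero vector, so $q<n$. Since $\nu(\mathcal T_q)>q$, the set $\Omega(\mathcal T_q)$ meets every hyperplane. The conclusion of Lemma 5.1(c) therefore holds for every $W$.

We bound the treewidth by the separator recursion of Robertson and Seymour [16]. Let $C,U\subseteq V$ be disjoint, with $|U|\le5q+1$ and all neighbours of $C$ in $C\cup U$. We show by induction on $|C|$ that $G[C\cup U]$ has a tree decomposition of width at most $7q+1$ with $U$ inside a bag.

If $|C\cup U|\le5q+2$, one bag suffices. Otherwise choose $W$ with $U\subset W\subset C\cup U$ and $|W|=5q+2$, and take the corresponding $\sigma$ and $Z$. Each component of $G-Z$ contains at most $(|W|+q)/2=3q+1$ vertices of $W$. Use $B=W\cup(Z\cap C)$ as a bag; it has at most $7q+2$ vertices.

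For a component $D$ of $G[C\setminus B]$, let $U_D$ be its set of outside neighbours. Then $U_D\subseteq B$. The vertices of $U_D\setminus Z$ lie in $W$ and in one component of $G-Z$, so $|U_D|\le5q+1$. Also $|D|<|C|$, because $W$ meets $C$. Attaching to $B$ the decompositions obtained by induction for the pairs $(D,U_D)$ proves the claim. Taking $C=V$ and $U=\emptyset$ gives $\operatorname{tw}(G)\le7q+1$.

Next suppose that $G$ contains a subdivision of the complete binary tree of height $18q$. Contracting alternate levels and deleting surplus branches shows that the complete ternary tree $T$ of height $h=9q$ is a minor of $G$. Choose a representative vertex in each branch set. Let $W$ consist of the representatives of the leaves, and take the corresponding $\sigma$ and $Z$.

Give each node of $T$ the sign of its representative. If adjacent nodes have different signs, one of their branch sets meets $Z$. Since $T$ has maximum degree four, there are $\ell\le8q$ such edges. Summing the sign changes along the paths from the root to the leaves gives
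$$\sum_{v\in W}\sigma_v=\pm3^h+2\sum_{j=1}^{\ell}\pm3^{h_j},$$
where $3^{h_j}$ is the number of leaves below the $j$th such edge. By Lemma 5.2, the absolute value is at least $3^q>q$, a contradiction.

Lemma 2.4 now gives $\operatorname{pw}(G)\le(\operatorname{tw}(G)+1)(18q-1)+1$, which implies the stated inequalities. The last assertion follows from $\tau_1\le\tau_k\le k(\operatorname{pw}+1)$. □

### 5.3 Application to Grids

The five-point discretization of a Dirichlet problem on a square produces Z-matrices on a grid. For this graph we can determine the order of growth in both the size and the number of equations.

**Corollary 5.1.** *If $G$ is the $N\times N$ grid and $1\le k\le N^2$, then*
$$\tfrac1{32}N\sqrt k\le\tau_k(G)\le\tau_k^*(G)\le3N\sqrt k.$$

*Proof.* Put $j=\lfloor\sqrt k\rfloor$ and $\ell=\lfloor N/j\rfloor$. The $\ell\times\ell$ grid has treewidth $\ell$ when $\ell\ge2$. By Theorem 5.2 and $\tau_1\ge1$, it has $\tau_1\ge\ell/8$ for every $\ell\ge1$. Since $G$ contains $j^2$ disjoint copies of it, Lemma 4.1 gives
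$$\tau_k(G)\ge j^2\ell/8\ge N\sqrt k/32.$$

For the upper bound, consider polynomials $p(s,t)$ of degree at most $j$ in each variable. They form a space of dimension $(j+1)^2>k$. Let $c(p)$ be the vector of values of $p\ne0$ on $\{1,\dots,N\}^2$. We count the contributions to $d(c(p))$.

The polynomial vanishes identically on at most $j$ horizontal lines, and these contribute at most $jN$ zeros. Each other row contributes at most $j$ zeros and sign-changing edges together. Each column contributes at most $j$ sign-changing edges. Hence $d(c(p))\le3jN$. By Lemma 3.1 and the Borsuk–Ulam theorem, $\Omega(\mathcal A)$ is $k$-essential whenever $\nu(\mathcal A)>3jN$. □
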